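# The Exact Price of Optional Stopping in Adaptive Estimation of the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments for the Average Treatment Effect (ATE) are judged by their Neyman regret, which compares their mean squared error with that of an oracle allocation and estimator. Neopane, Ramdas and Singh (2025) obtain a bound of order $\underline\pi^{-2}\log T$, where $\underline\pi$ is the smallest Neyman proportion. Their estimator has a martingale error, so stopping the experiment early cannot increase its expected regret. We show that this robustness forces the logarithm. For i.i.d. outcomes, the minimax regret under optional stopping, over all designs and all estimators, is $(\Lambda+o(1))\log T$ for an explicit constant $\Lambda$. We also determine the full trade-off: if regret $T^\alpha$ is tolerated at stopping times, with $0<\alpha\le1/2$, the optimal regret at the planned horizon is $((1-2\alpha)\Lambda+o(1))\log T$. Any improvement of the constant therefore has a polynomial cost. For Bernoulli outcomes, the formula for $\Lambda$ shows that the factor $\underline\pi^{-2}$ is necessary, and that so is an extra factor $K$ with $K$ arms.

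## 1 Introduction

The most accurate experiment for the ATE samples each arm in proportion to its standard deviation. These standard deviations are unknown, and the Neyman regret measures the cost of learning them during the experiment. Upper bounds on this cost have improved quickly, but much less is known about its limits.

Neopane, Ramdas and Singh (2025) combine an optimistic allocation rule, OPTrack, with the adaptive AIPW estimator (A2IPW). They bound its regret by $\widetilde O(\Delta_{(\sigma)}^{-2}+\underline\pi^{-2}\log T)$, where $\Delta_{(\sigma)}$ is the gap between the standard deviations. They argue informally that the second term reflects the difficulty of the problem. They also ask whether the extra factor $K$ that their analysis would incur with $K$ arms can be removed.

If the horizon is fixed and outcomes are i.i.d., the logarithm is avoidable, since sample means can achieve bounded regret. However, one reason for choosing A2IPW is to support sequential inference, where the horizon depends on the data. We therefore ask what is achievable when the experiment may be stopped early.

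Our key observation is that optional stopping leaves almost no freedom in the choice of estimator. If an estimator has small regret at all stopping times, its error must be nearly a martingale. It then cannot use later data to repair the weights it gave to earlier data, and its allocation errors accumulate over all time scales.

**Contributions.**

1. We prove a logarithmic lower bound with the exact constant. It applies to all designs and estimators, including biased and horizon-dependent ones, and uses only stopping rules with one interim look.
2. We give a horizon-free algorithm, BlockTrack, that attains this constant. With a single refit it attains the whole trade-off between regret at the horizon and regret at stopping times.
3. We show that the factors $\underline\pi^{-2}$ and $K$ are unavoidable under optional stopping, already for Bernoulli outcomes.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the two regrets. Section 4 explains why they conflict and describes BlockTrack. Section 5 states the results, and Section 6 evaluates them on Bernoulli instances. The remaining proofs are in the appendices.

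## 2 Prior and Related Works

Optimal allocation originates with Neyman (1934). In classical sequential estimation, procedures based on sample means often come within a bounded second-order term of an oracle that knows the variances (Woodroofe, 1977; Ghosh and Mukhopadhyay, 1980). The bounded-regret end of our trade-off is an instance of this known phenomenon.

### 2.1 Prior Work

Hahn, Hirano and Karlan (2011), Kato et al. (2020) and Cook et al. (2024) construct adaptive designs that are efficient to first order. Dai et al. (2023) introduce the Neyman regret. Logarithmic bounds are due to Neopane et al. (2024) and Noarov et al. (2025) for inverse probability weighting, and to Neopane et al. (2025) for A2IPW.

Several lower bounds are also known:

- Zhao (2023) bounds the competitive ratio of an allocation.
- Chen et al. (2025) find the minimax rate for AIPW estimators with adversarially chosen outcomes and covariates.
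- Li, Simchi-Levi and Zhao (2024), whose setting is closest to ours, prove a Cramér–Rao bound for adaptive designs. They also give a second-order bound by comparing instances at distance $T^{-1/2}$.
- Li and Simchi-Levi (2026) obtain second-order rates with covariates that are sharp up to logarithmic factors.

These results concern a fixed horizon. They do not address the logarithmic term for arbitrary estimators under optional stopping.

### 2.2 Related Works

Validity at all stopping times is the defining requirement of confidence sequences (Howard et al., 2021). Shin et al. (2021) bound the risk of sample means under adaptive sampling and stopping. Kirichenko and Grünwald (2020) study minimax estimation with a worst case over stopping times, and we adopt their order of quantifiers. They find a $\log\log$ penalty on the leading term of the risk. Under our normalization the oracle pays no penalty, which isolates the cost of learning the design.

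Our proof uses integration by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995) and its extensions (Bobrovsky et al., 1987). Testing an estimator against quadratic functions of the score goes back to Bhattacharyya (1946).

## 3 Background

**Problem Setup.** An instance $\nu$ consists of $K\ge2$ distributions $\nu_a$ on $[0,1]$. Arm $a$ has mean $\mu_a$, standard deviation $\sigma_a>0$ and kurtosis $\kappa_a=\mathbb E_{\nu_a}(Y-\mu_a)^4/\sigma_a^4$. The target is $\Delta=\sum_a c_a\mu_a$ for known nonzero $c_a$. The ATE is the case $K=2$, $c=(1,-1)$. We assume all $c_a>0$, since replacing $Y$ by $1-Y$ on an arm flips the sign of $c_a$ and shifts $\Delta$ by a known constant.

Let $\mathcal F_t$ be generated by the arms and outcomes of the first $t$ rounds. In round $t$, an algorithm draws $A_t$ from an $\mathcal F_{t-1}$-measurable distribution, which may be degenerate. It observes a fresh outcome $Y_t\sim\nu_{A_t}$ and reports an $\mathcal F_t$-measurable estimate $\widehat\Delta_t$. The algorithm may depend on the horizon $T$.

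This model is contained in that of Neopane et al. (2025), who fix only conditional means and variances. Our lower bounds therefore hold there as well.

**Neyman Allocation and Regret.** Put $S=\sum_a c_a\sigma_a$. The variance $\sum_a c_a^2\sigma_a^2/p_a$ of an allocation $p$ has minimum $S^2$, attained at $\pi_a^\star=c_a\sigma_a/S$. Define
$$X_t=t(\widehat\Delta_t-\Delta),\qquad Z_t=X_t^2-S^2t .$$
The *Neyman regret* and the *stopped Neyman regret* are
$$\mathfrak R_T(\nu)=\mathbb E_\nu Z_T,\qquad \mathfrak S_T(\nu)=\sup_{\tau}\mathbb E_\nu Z_\tau ,$$
where $\tau$ ranges over stopping times with values in $\{1,\dots,T\}$. Thus $\mathfrak S_T\ge\mathfrak R_T$. As in anytime-valid inference, the guarantee covers every pair of instance and stopping rule, so the worst rule may depend on the instance.

**The A2IPW Estimator.** Given a predictable positive allocation $p$ and predictable mean estimates $\widehat\mu$, this estimator averages the terms
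$$h_t=\sum_a c_a\widehat\mu_a+\frac{c_{A_t}}{p_{A_t}}\,(Y_t-\widehat\mu_{A_t}).\tag{1}$$
When $A_t\sim p$, the error $X_t$ is a martingale whose increments have conditional variance at least $S^2$. Hence $Z_t$ is a submartingale, and $\mathfrak S_T=\mathfrak R_T$. For A2IPW, the stopped regret is simply the usual regret. The oracle that uses $p=\pi^\star$ and $\widehat\mu=\mu$ has $\mathbb EZ_\tau=0$ for every $\tau$.

**Notation.** Let $N_t(a)$ count the pulls of arm $a$ in the first $t$ rounds. Put $\underline\pi=\min_a\pi_a^\star$ and $\log^+=\max(\log,0)$. The constant in our results is
$$\Lambda(\nu)=\frac{S^2}{4}\sum_a(1-\pi_a^\star)(\kappa_a-1).\tag{2}$$

## 4 The Block Tracking Algorithm

### 4.1 Preliminaries

This subsection is informal and is not used in the proofs.

**The difficulty of optional stopping.** The error of a good estimator has the form $X_t=M_t+R_t$. Here $M_t$ is a martingale of variance $S^2t$, and $R_t$ is a remainder. For sample means, $R_t$ is of order one. The cross term $M_tR_t$ then has size $\sqrt t$, although its mean is bounded. This cancellation is available at a fixed horizon, but a rule that stops when the cross term is large destroys it. With A2IPW there is no such cancellation to exploit, and the price is that $\mathbb ER_t^2$ grows logarithmically.

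**Insights into improvements.** Part of the regret of A2IPW comes from estimating the means. This part vanishes if the arm counts in each block are fixed in advance, an idea used by Li, Simchi-Levi and Zhao (2024). To permit stopping inside a block, we also spread each arm evenly through it. Finally, switching once to sample means at time $m$ erases the regret accumulated so far, while exposing a cross term of size only about $\sqrt m$.

### 4.2 Block Tracking

Block $j$ has length $n_j=K^2j^2$ and ends at time $t_j=n_1+\dots+n_j$.

> **Algorithm 1 (BlockTrack).** For $j=1,2,\dots$:
>
> 1. From all earlier blocks, compute the empirical means $\widehat\mu_{j,a}$, the empirical standard deviations $\widehat\sigma_{j,a}$, and the allocation $\widehat\pi_{j,a}\propto c_a\widehat\sigma_{j,a}$. Use $\widehat\mu_{1,a}=1/2$.
> 2. Set $p_j=\widehat\pi_j$ if it is defined and all its entries are at least $K/n_j$. Otherwise let $p_j$ be uniform.
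> 3. Choose block counts $k_{j,a}$ so that $N_{t_j}(a)=\lfloor\sum_{i\le j}n_ip_{i,a}\rfloor$ for $a<K$. Arm $K$ gets the remaining rounds. Put $q_{j,a}=k_{j,a}/n_j$.
> 4. Give the $i$-th pull of arm $a$ the key $i/k_{j,a}$, and perform the pulls in increasing order of key.
> 5. In each round, compute $h_t$ from (1) with $p=q_j$ and $\widehat\mu=\widehat\mu_j$. Report $\widehat\Delta_t=t^{-1}\sum_{s\le t}h_s$.

Step 3 is a form of cumulative tracking (Garivier and Kaufmann, 2016). It gives $|k_{j,a}-n_jp_{j,a}|<K-1$. Since $n_jp_{j,a}\ge K$, it follows that
$$k_{j,a}\ge1,\qquad q_{j,a}\ge p_{j,a}/K.\tag{3}$$

**Refitting.** Let $m$ be a block end, and let $\widehat\Delta_m^\circ$ be the plug-in estimate of $\Delta$ from the sample means at time $m$. *BlockTrack with a refit at $m$* makes the same assignments. For $t\ge m$, it reports $t^{-1}(m\widehat\Delta_m^\circ+\sum_{m<s\le t}h_s)$ instead.

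## 5 Results

A constant estimator has zero error on one instance, so a lower bound must involve a neighborhood. Fix $\nu$ and, for $\theta\in\mathbb R^{2K}$, define the tilted instance
$$d\nu_a^\theta(y)\propto\exp(\theta_{a,1}y+\theta_{a,2}y^2)\,d\nu_a(y).$$
Tilts of Bernoulli instances are Bernoulli. Fix a prior density $\rho=\varphi^2$, where $\varphi$ is smooth and compactly supported. For $B\ge1$, call an algorithm *$B$-robust* if $\mathfrak S_T(\nu^\theta)\le B$ on the support of $\rho$.

Our first result says that robustness forces the error to be nearly a martingale.

**Lemma 5.1.** *There is $C=C(\nu,c,\rho)$ such that, for $T\ge C$, every $B$-robust algorithm with estimates in $[0,\sum_ac_a]$ satisfies*
$$\int\mathbb E_\theta\big|\mathbb E_\theta[X_T\mid\mathcal F_t]-X_t\big|\,\rho(\theta)\,d\theta\le CB\sqrt{\frac{\log T}{t}}\qquad\text{for }\log^2T\le t\le T.$$

The drift is thus negligible once $t$ is somewhat larger than $B^2$. Each later time scale adds its own cost to the regret.

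**Theorem 5.2.** *There is $C=C(\nu,c,\rho)$ such that, for all $T\ge16$ and $B\ge1$, every $B$-robust algorithm satisfies*
$$\int\mathfrak R_T(\nu^\theta)\rho(\theta)\,d\theta\ \ge\ \Big(\int\Lambda(\nu^\theta)\rho(\theta)\,d\theta\Big)\log^+\frac{T}{B^2}-C\log\log T .$$

Both results are proved in Appendix B. Robustness is used only for stopping times with values in a set of the form $\{t,T\}$. The next result, proved in Appendix C, gives matching upper bounds.

**Theorem 5.3.** *Let $T\ge16$. The following hold with a constant $C$ that depends only on $c$ and a lower bound on $\min_a\sigma_a$.*

*(a) BlockTrack satisfies $\mathfrak S_T(\nu)\le\Lambda(\nu)\log T+C\log\log T$.*

*(b) With a refit at $m\le T$, it satisfies*
$$\mathfrak R_T(\nu)\le\Lambda(\nu)\log\frac Tm+C,\qquad \mathfrak S_T(\nu)\le C\big(\sqrt{m\log m}+\log T\big).$$

Call a nonempty class $\mathcal N$ of instances *regular* if its variances are bounded away from zero and it contains all sufficiently small tilts of each of its members. A small open total variation ball is regular. So is the set of Bernoulli instances with means in an open box bounded away from $0$ and $1$. Write $\Lambda(\mathcal N)=\sup_{\nu\in\mathcal N}\Lambda(\nu)$.

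**Theorem 5.4 (Main result).** *Let $\mathcal N$ be regular and $0<\alpha\le1/2$. As $T\to\infty$,*
$$\inf_{\mathrm{Alg}}\ \sup_{\mathcal N}\mathfrak S_T=\big(\Lambda(\mathcal N)+o(1)\big)\log T,$$
$$\inf_{\mathrm{Alg}:\ \sup_{\mathcal N}\mathfrak S_T\le T^\alpha}\ \sup_{\mathcal N}\mathfrak R_T=\big((1-2\alpha)\Lambda(\mathcal N)+o(1)\big)\log T .$$

*Proof.* Since $\Lambda(\nu^\theta)$ is continuous in $\theta$, there are priors supported in $\mathcal N$ whose average of $\Lambda$ is arbitrarily close to $\Lambda(\mathcal N)$. For the first lower bound, we may assume $\sup_{\mathcal N}\mathfrak S_T\le\log^2T$. We then apply Theorem 5.2 with $B=\log^2T$ and use $\mathfrak S_T\ge\mathfrak R_T$. For the second, we take $B=T^\alpha$.

The first upper bound is Theorem 5.3(a). For the second, refit at the last block end $m\le T^{2\alpha}/\log^2T$. Theorem 5.3(b) gives $\mathfrak S_T=o(T^\alpha)$ uniformly on $\mathcal N$. Since $t_j\le5t_{j-1}$ for $j\ge2$, we have $\log(T/m)=(1-2\alpha)\log T+O(\log\log T)$. ∎

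In particular, if $\Lambda(\mathcal N)>0$, every procedure with worst-case regret $o(\log T)$ at the horizon has worst-case stopped regret at least $T^{1/2-o(1)}$. This holds whether it uses sample means, cross-fitting, shrinkage or any other device.

**Comparison with OPTrack.** Neopane et al. (2025) bound the cumulative excess Neyman loss with high probability, while our statements concern expected regret. Comparing the rates, their $\log T$ cannot be improved by any procedure that shares the robustness of A2IPW. The next section shows the same for their factor $\underline\pi^{-2}$. Their term $\Delta_{(\sigma)}^{-2}$ is not intrinsic, because the constant in Theorem 5.3 stays bounded as the standard deviations approach each other.

## 6 Bernoulli Examples

A Bernoulli arm has $\kappa_a-1=\sigma_a^{-2}-4$, so (2) becomes
$$\Lambda=\frac14\sum_ac_a^2\,\frac{1-\pi_a^\star}{(\pi_a^\star)^2}-(K-1)S^2.\tag{4}$$
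This is the largest value possible for the given variances. Indeed, independent copies $Y,Y'\in[0,1]$ satisfy $\mathbb E(Y-Y')^4\le\mathbb E(Y-Y')^2$, which rearranges to $\kappa+3\le\sigma^{-2}$.

**Two arms.** For the ATE we have $S\le1$, so (4) gives $\Lambda\sim1/(4\underline\pi^2)$ as $\underline\pi\to0$. The simulations of Neopane et al. (2025) use treatment mean $1/2$. The optimal coefficients for their six instances are:

| Control mean | 0.5 | 0.4 | 0.3 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|---|---|
| $\Lambda$ | 0 | 0.021 | 0.091 | 0.253 | 0.711 | 1.530 |

**Many arms.** Take $c_a=\pm1$ and let every arm be Bernoulli$(1/4)$. Then $\underline\pi=1/K$ and
$$\Lambda=\frac{K-1}{16\,\underline\pi^2}.$$
For linear contrasts and expected regret, this answers the question about many arms: the extra factor $K$ in the term that grows with $T$ cannot be removed.

## 7 Conclusion

With i.i.d. outcomes, bounded Neyman regret is possible at a fixed horizon, while optional stopping costs exactly $\Lambda\log T$ to leading order. Saving a fraction $2\alpha$ of this cost at the horizon requires regret $T^{\alpha-o(1)}$ at some stopping time. A single refit achieves this exchange.

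### 7.1 Future Work

Our remainder terms depend on the smallest variance, so the regime where it shrinks with $T$ is not covered. The lower bound lets the stopping rule depend on the instance, and it makes no claim about one fixed rule shared by all instances. Finally, BlockTrack assigns deterministically given the past, and its analysis uses independence. It would be useful to know the exact trade-off when a minimum amount of randomization is required.

## Appendix A: Preliminaries

Write $\pi_a$ for $\pi_a^\star$ and $E_a$ for expectation under arm $a$. Define
$$\xi_a(y)=\frac{y-\mu_a}{\sigma_a},\qquad \chi_a=\frac{\xi_a^2-1}2,\qquad \gamma_a=E_a\xi_a^3,\qquad \lambda_a=E_a\chi_a^2=\frac{\kappa_a-1}4 .$$
Then $\Lambda=S^2\sum_a(1-\pi_a)\lambda_a$. The allocation error is $e_t(a)=N_t(a)-t\pi_a$. It satisfies $\sum_ae_t(a)=0$, and we write $|e_t|=\max_a|e_t(a)|$.

A *score sum* is a process $F_t=\sum_{s\le t}f_{A_s}(Y_s)$, where each $f_a$ is a polynomial of degree at most two with $E_af_a=0$. For score sums $F,G$ with polynomials $f_a,g_a$, put
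$$\langle F,G\rangle_t=\sum_aN_t(a)E_a[f_ag_a],\qquad (F,G)=\sum_a\pi_aE_a[f_ag_a].$$
Both $F_t$ and $F_tG_t-\langle F,G\rangle_t$ are martingales, and
$$\langle F,G\rangle_t=t\,(F,G)+O(|e_t|).\tag{5}$$
The increments are bounded, so the maximal Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\max_{s\le u\le t}|F_u-F_s|>x\sqrt{t-s}\Big)\le2e^{-x^2/C},\qquad \|F_t-F_s\|_r\le C_r\sqrt{t-s}.\tag{6}$$
Only finitely many score sums occur below, so these constants can be taken common to all.

Let $W^a$ and $Q^a$ be the sums of $\xi_a(Y_s)$ and $\chi_a(Y_s)$ over the pulls of arm $a$. Set
$$M=S\sum_aW^a,\qquad V^a=\frac{W^a}{\pi_a}-\sum_bW^b .$$
Direct computation shows that, under every design,
$$\langle M,M\rangle_t=S^2t,\quad (M,V^a)=0,\quad (V^a,V^b)=\frac{\mathbb 1_{a=b}}{\pi_a}-1,\quad (Q^a,Q^b)=\mathbb 1_{a=b}\,\pi_a\lambda_a.\tag{7}$$

## Appendix B: Analysis of the Lower Bound

**Preliminaries.** Projecting the estimates onto $[0,\sum_ac_a]$ can only decrease each $Z_t$, so we assume they lie there. All instance quantities are now evaluated at $\nu^\theta$. They are smooth in $\theta$, and the variances are bounded below on the support of $\rho$. The coefficients of a score sum may be any smooth functions of $\theta$.

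In this appendix, $\mathbb E$ and $\|\cdot\|_r$ average over both $\theta\sim\rho$ and the data. Constants depend only on $(\nu,c,\rho)$. We fix a $B$-robust algorithm and put
$$\ell=\log T,\qquad R_t=X_t-M_t,\qquad \varepsilon_t=B\sqrt t\,\ell^{3/2},\qquad \bar\Lambda=\mathbb E\Lambda .$$

By (6), a score sum satisfies $|F_t|\le C\sqrt{t\ell}$ outside an event of probability $T^{-10}$. We call the use of this bound *truncation*. Every integrand we truncate is $O(T^3)$, so the exceptional event contributes $O(T^{-7})$.

### B.1 Integration by parts

Under $\theta$, the history up to time $t$ has density $L_t=\prod_{s\le t}(d\nu^\theta_{A_s}/d\nu_{A_s})(Y_s)$ with respect to its law under $\theta=0$. To a score sum with $f_a(y)=f_{a,0}+f_{a,1}y+f_{a,2}y^2$, associate the vector field
$$D_F=\sum_a\big(f_{a,1}\partial_{\theta_{a,1}}+f_{a,2}\partial_{\theta_{a,2}}\big).$$
Derivatives are always taken with the history held fixed. We have $D_F\log L_t=F_t$. Also, $D_FE_a[g]=E_a[f_ag]$ when $g$ does not depend on $\theta$.

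Let $d_F=\operatorname{div}D_F+2(D_F\varphi)/\varphi$. This is a function of $\theta$ alone, and $\mathbb Ed_F^2<\infty$. Let $H$ be a function of $\theta$ and the history up to $t$ that is locally bounded and locally Lipschitz in $\theta$, uniformly in the history. The divergence of the compactly supported field $\rho L_tH\,D_F$ integrates to zero, so
$$\mathbb E\big[D_FH+(F_t+d_F)H\big]=0.\tag{8}$$

**Lemma B.1.** *For score sums $F,G$, the process $D_FG_t+\langle F,G\rangle_t$ is a score sum. Moreover, with $F^\sharp=\sum_a\pi_aE_a[f_a\chi_a]\,V^a$,*
$$D_FR_t=SF_t^\sharp+S\sum_aE_a[f_a\xi_a]\,e_t(a),\qquad D_F\pi_a=\pi_a\,(F^\sharp,V^a).\tag{9}$$

*Proof.* Differentiating $E_ag_a=0$ gives $E_a[D_Fg_a]=-E_a[f_ag_a]$, which proves the first claim.

Next, $D_F\mu_a=\sigma_aE_a[f_a\xi_a]$ and $D_F\log\sigma_a=E_a[f_a\chi_a]=:x_a$. With $\bar x=\sum_b\pi_bx_b$, we get $D_F\log\pi_a=x_a-\bar x$. This equals $(F^\sharp,V^a)$ by (7).

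The increments of $M$ on arm $a$ are $c_a(Y-\mu_a)/\pi_a$. Therefore
$$D_FM_t=-S\sum_a(x_a-\bar x)W_t^a-S\sum_aN_t(a)E_a[f_a\xi_a],\qquad D_FX_t=-tS\sum_a\pi_aE_a[f_a\xi_a].$$
Subtract, and note that $\sum_a(x_a-\bar x)W^a=F^\sharp$. ∎

Since $\sum_ae_t(a)=0$, the case $F=M$ gives
$$D_MR_t=SM_t^\sharp,\qquad D_MM_t=-S^2t-SM_t^\sharp.\tag{10}$$

**Lemma B.2.** *Let $J=\mathbb Ed_M^2$. For $1\le t\le T$,*
$$\mathbb EZ_t=\mathbb E(R_t-d_M)^2-J,\qquad \|R_t\|_2\le C\sqrt B,\qquad \big\||e_t|\big\|_2\le C\sqrt{Bt\ell}\le C\varepsilon_t.\tag{11}$$
*For any fixed smooth function $w(\theta)$ and score sum $F$,*
$$\mathbb E[wF_te_t(a)]=t\,\mathbb E[wD_F\pi_a]+O(\varepsilon_t).\tag{12}$$

*Proof.* Apply (8) with $F=M$ and $H=R_t$. By (10), $\mathbb ED_MR_t=0$, so $\mathbb E[M_tR_t]=-\mathbb E[d_MR_t]$. Together with $\mathbb E[M_t^2-S^2t]=0$, this gives the identity in (11). The bound on $R_t$ follows because $\mathbb EZ_t\le B$.

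Next apply (8) with $F=W^a$ and $H=eR_t$, where $e=e_t(a)$. By (9),
$$\mathbb E[Se^2]=-\mathbb E\big[SeF_t^\sharp+R_tD_Fe+R_t(F_t+d_F)e\big].$$
Use $|D_Fe|\le Ct$ and $|d_Fe|\le t|d_F|$, and truncate $F_t$. Cauchy–Schwarz gives
$$\|e\|_2^2\le C\sqrt{Bt\ell}\,\|e\|_2+Ct\sqrt B,$$
which proves the bound on $e_t$. Finally, (12) is (8) with $H=we_t(a)$. ∎

### B.2 Proof of Lemma 5.1

Let $\beta_t=\mathbb E_\theta[R_T-R_t\mid\mathcal F_t]$. Since $M$ is a martingale, this is the drift in the lemma.

*Step 1: one interim look.* Fix $\theta$ and put $\zeta=\mathbb E_\theta[Z_T-Z_t\mid\mathcal F_t]$. Let $\tau=t$ if $\zeta<0$, and $\tau=T$ otherwise. Then
$$\mathbb E_\theta Z_t+\mathbb E_\theta\zeta^+=\mathbb E_\theta Z_T+\mathbb E_\theta\zeta^-=\mathbb E_\theta Z_\tau\le B .$$
Average over $\theta$. By (11), $\mathbb EZ_t$ and $\mathbb EZ_T$ are at least $-J$, so $\mathbb E|\zeta|\le2(B+J)$.

*Step 2: a differential inequality.* The representation $\beta_t=\mathbb E_0[(R_T-R_t)L_T/L_t\mid\mathcal F_t]$ shows that $\beta_t$ is smooth in $\theta$. By (10), $D_M(R_T-R_t)$ has conditional mean zero. Differentiating therefore gives
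$$D_M\beta_t=\mathbb E_\theta[(M_T-M_t)(R_T-R_t)\mid\mathcal F_t]=\mathbb E_\theta[(M_T-M_t)R_T\mid\mathcal F_t].$$
Since $Z_u=(M_u^2-S^2u)+2M_uR_u+R_u^2$ and the first term is a martingale,
$$\zeta=2(D_M\beta_t+M_t\beta_t)+\mathbb E_\theta[R_T^2-R_t^2\mid\mathcal F_t].$$
By (11), $\|\beta_t\|_2\le C\sqrt B$. Combining these facts with Step 1,
$$\mathbb E\big|D_M\beta_t+(M_t+d_M)\beta_t\big|\le CB.\tag{13}$$

*Step 3: integrating the inequality.* Let $x=C\sqrt{t\ell}$ be the truncation level of $M_t$. Choose a smooth $\psi$ with $|\psi|\le2x$, $0\le\psi'\le1$, and $\psi'=1$ on $[-x,x]$. Apply (8) with $F=M$ and $H=|\beta_t|\psi(M_t)$. For almost every $\theta$ we have $D_M|\beta_t|=\operatorname{sgn}(\beta_t)D_M\beta_t$. Hence (10) and (13) give
$$\mathbb E\big[|\beta_t|\psi'(M_t)(S^2t+SM_t^\sharp)\big]=\mathbb E\big[\psi(M_t)\operatorname{sgn}(\beta_t)\big(D_M\beta_t+(M_t+d_M)\beta_t\big)\big]\le CBx .$$
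Truncate $M_t$ and $M_t^\sharp$. For $t\ge\ell^2$ and large $T$, we then have $\psi'(M_t)=1$ and $|M_t^\sharp|\le St/2$. The left side is thus at least $t\,\mathbb E|\beta_t|/C-O(T^{-7})$. It follows that $\mathbb E|\beta_t|\le CB\sqrt{\ell/t}$. ∎

### B.3 Correlations with quadratic statistics

Throughout this subsection, $T$ is large and $\ell^2\le s\le t\le T$.

**Lemma B.3.** *For score sums $F,G$,*
$$\mathbb E\big[R_T\big(F_tG_s-\langle F,G\rangle_s\big)\big]=-\mathbb E[G_sD_FR_t]+O(\varepsilon_t).$$

*Proof.* After truncation, the factor multiplying $R_T$ is $O(t\ell)$. By Lemma 5.1, replacing $R_T$ by $R_t$ changes the left side by $O(t\ell\cdot B\sqrt{\ell/t})=O(\varepsilon_t)$.

Let $G'=D_FG+\langle F,G\rangle$, which is a score sum by Lemma B.1. Applying (8) with $H=R_tG_s$ gives
$$\mathbb E\big[R_t\big(F_tG_s-\langle F,G\rangle_s\big)\big]=-\mathbb E[G_sD_FR_t]-\mathbb E\big[R_t(G'_s+d_FG_s)\big].$$
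Conditioning on $\theta$ shows that $\|G'_s+d_FG_s\|_2\le C\sqrt s$. The last term is therefore $O(\sqrt{Bt})$. ∎

Put $n=t-s$, and write $\delta$ for the increment of a process from $s$ to $t$. The test statistic for this interval is
$$\Phi=S\sum_a\Big[Q_t^a\,\delta V^a-\delta\langle Q^a,V^a\rangle-\frac{\gamma_a\pi_a}{4}\Big((\delta V^a)^2-\delta\langle V^a,V^a\rangle\Big)\Big].$$
It satisfies $\mathbb E_\theta[\Phi\mid\mathcal F_s]=0$. The skewness term cancels the effect of a design that reacts to outcomes inside the interval.

**Lemma B.4.** *We have*
$$\mathbb E[R_T\Phi]=-n\bar\Lambda+O(\varepsilon_t),\qquad \mathbb E\Phi^2\le nt\bar\Lambda+O\big(t\varepsilon_t+n\sqrt{nt}\big).$$

*Proof.* Fix $a$ and abbreviate $V=V^a$, $Q=Q^a$ and $e_u=e_u(a)$. Write $\approx$ for equality up to $O(\varepsilon_t)$.

By (9), $D_QR_t=S\pi_a\lambda_aV_t+S\gamma_ae_t/2$. Apply Lemma B.3 with $F=Q$ and $G=SV$ at the time pairs $(t,t)$ and $(s,t)$, and subtract. Using (5), (7) and (11),
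$$\mathbb E\big[R_TS\big(Q_t\delta V-\delta\langle Q,V\rangle\big)\big]\approx-\mathbb E[S\,\delta V\,D_QR_t]\approx-n\,\mathbb E[S^2(1-\pi_a)\lambda_a]-\tfrac12\mathbb E[S^2\gamma_a\,\delta V\,e_t].\tag{14}$$

For the skewness term, let $w=S\gamma_a\pi_a/4$ and write
$$(\delta V)^2-\delta\langle V,V\rangle=\big(V_t^2-\langle V,V\rangle_t\big)-2\big(V_tV_s-\langle V,V\rangle_s\big)+\big(V_s^2-\langle V,V\rangle_s\big).$$
Three applications of Lemma B.3, with $F=V$ and $G=wV$, give
$$\mathbb E\big[R_Tw\big((\delta V)^2-\delta\langle V,V\rangle\big)\big]\approx-\mathbb E\big[w\big((V_t-2V_s)D_VR_t+V_sD_VR_s\big)\big].\tag{15}$$
By (9), $D_VR_u=SV_u^\sharp+Se_u/\pi_a$. The terms containing $V^\sharp$ contribute
$$-\mathbb E\big[wS\,\delta\langle V,V^\sharp\rangle\big]\approx-n\,\mathbb E\Big[\frac{wS}{\pi_a}D_V\pi_a\Big]$$
to (15), by (5) and (9). By (12), the terms containing $e$ contribute
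$$-\mathbb E\Big[\frac{wS}{\pi_a}\big(2\,\delta V\,e_t-V_te_t+V_se_s\big)\Big]\approx-\tfrac12\mathbb E[S^2\gamma_a\,\delta V\,e_t]+n\,\mathbb E\Big[\frac{wS}{\pi_a}D_V\pi_a\Big].$$
Thus (15) is $\approx-\frac12\mathbb E[S^2\gamma_a\,\delta V\,e_t]$. Subtracting it from (14) and summing over $a$ proves the first claim.

For the second claim, let $\Phi'=S\sum_aQ_s^a\,\delta V^a$. By (6), $\|\Phi'\|_2\le C\sqrt{nt}$ and $\|\Phi-\Phi'\|_2\le Cn$. Also,
$$\mathbb E\Phi'^2=\sum_{a,b}\mathbb E\big[S^2Q_s^aQ_s^b\,\delta\langle V^a,V^b\rangle\big]=ns\sum_{a,b}\mathbb E\big[S^2(Q^a,Q^b)(V^a,V^b)\big]+O(t\varepsilon_t).$$
Here we used (5) twice, together with (11) and $\|Q_s^aQ_s^b\|_2\le Cs$. By (7), the last sum equals $\bar\Lambda$. ∎

### B.4 Proof of Theorem 5.2

By (11), $\mathbb EZ_T\ge-J$. This proves the theorem when $T$ is bounded or $T<B^2\ell^7$.

Otherwise, set $u_0=\lceil B^2\ell^7\rceil$ and $u_i=\lceil(1+\ell^{-2})u_{i-1}\rceil$, keeping the indices with $u_i\le T$. Let $x_i=(u_i-u_{i-1})/u_i$, so that $x_i\le2\ell^{-2}$. Then
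$$\Sigma:=\sum_ix_i=\log\frac T{u_0}+O(1),\qquad \sum_ix_i^{3/2}=O(1),\qquad \sum_i\frac{\varepsilon_{u_i}}{u_i}\le\frac{CB\ell^{3/2}\ell^2}{\sqrt{u_0}}=O(1).$$

Let $\Phi_i$ be the statistic for the interval $(u_{i-1},u_i]$, and put $\Xi=\sum_i\Phi_i/u_i$. Given $\theta$, the $\Phi_i$ are martingale differences. They are therefore orthogonal to each other and to $d_M$. Lemma B.4 yields
$$\mathbb E[(R_T-d_M)\Xi]=-\bar\Lambda\Sigma+O(1),\qquad \mathbb E\Xi^2\le\bar\Lambda\Sigma+O(1).$$
Expanding $\mathbb E(R_T-d_M+\Xi)^2\ge0$ and using (11), we obtain
$$\mathbb EZ_T\ge\bar\Lambda\Sigma-C\ge\bar\Lambda\log\frac T{B^2}-C\log\log T.\qquad∎$$

## Appendix C: Analysis of Block Tracking

**Preliminaries.** The instance is now fixed, and constants are as in Theorem 5.3. We write $O_*(x)$ for a random variable whose $L^r$ norm is at most $C_rx$ for every finite $r$. By Hölder's inequality, such bounds multiply. Note that $t_j\asymp j^3$, and that $t_j\le5t_{j-1}$ for $j\ge2$. Let $j(t)$ be the block containing round $t$, and define
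$$\bar q=\sup_{j,a}\frac1{q_{j,a}},\qquad P^a=Q^a-\pi_a\sum_bQ^b,\qquad \mathcal E_j=S^2\sum_a\frac{(q_{j,a}-\pi_a)^2}{q_{j,a}}=\sum_a\frac{c_a^2\sigma_a^2}{q_{j,a}}-S^2 .$$

### C.1 Tracking

**Lemma C.1.** *We have $\bar q=O_*(1)$. For $j\ge2$ and $s=t_{j-1}$,*
$$|e_s|=O_*(\sqrt s),\qquad p_{j,a}-\pi_a=\frac{P_s^a}s+O_*(s^{-1}),\qquad \mathbb E\mathcal E_j=\frac\Lambda s+O(s^{-7/6}).$$

*Proof.* Generate the outcomes from an independent i.i.d. sequence for each arm. Let $I\ge1$ be the least integer such that, for every $i\ge I$ and every $a$, the first $i$ draws of arm $a$ have empirical standard deviation at least $\sigma_a/2$. Hoeffding's inequality and a union bound give $\mathbb P(I>i)\le Ce^{-i/C}$.

By (3), each arm has at least $j-1$ draws before block $j$. For $j>I$, the entries of $p_j$ are therefore at least $1/C$, and so are those of $q_j$. For $j\le I$, we have $q_{j,a}\ge1/n_I$. Hence $\bar q\le CI^2=O_*(1)$.

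Since $N_s(a)\ge s/\bar q$, (6) gives
$$\frac{\widehat\sigma_{j,a}^2}{\sigma_a^2}-1=\frac{2Q_s^a}{N_s(a)}-\Big(\frac{W_s^a}{N_s(a)}\Big)^2=O_*(s^{-1/2}).$$
The probability that one of these quantities exceeds $1/2$ in absolute value is $O(s^{-r})$ for every $r$. Outside this event, $p_j=\widehat\pi_j$ once $j\ge C$. Taylor expansion therefore gives
$$p_{j,a}-\pi_a=\pi_a\sum_b(\mathbb 1_{a=b}-\pi_b)\frac{Q_s^b}{N_s(b)}+O_*(s^{-1})=O_*(s^{-1/2}).\tag{16}$$
By step 3 of the algorithm,
$$e_{t_j}(a)=\sum_{2\le i\le j}n_i(p_{i,a}-\pi_a)+O(1)=O_*(\sqrt{t_j}).\tag{17}$$
Thus $1/N_s(b)=1/(s\pi_b)+O_*(s^{-3/2})$. Substituting this in (16) proves the expansion of $p_j$.

Finally, $|q_{j,a}-p_{j,a}|\le K/n_j=O(s^{-2/3})$ and $1/q_{j,a}=1/\pi_a+O_*(s^{-1/2})$. Using (5),
$$\mathbb E\mathcal E_j=\frac{S^2}s\sum_a\frac{(P^a,P^a)}{\pi_a}+O(s^{-7/6}).$$
By (7), the sum equals $\sum_a(1-\pi_a)\lambda_a$. ∎

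We have $\sum_{j\ge2}n_jt_{j-1}^{-7/6}<\infty$ and $n_j/t_{j-1}=\log(t_j/t_{j-1})+O(j^{-2})$. So, for every block end $m\le T$,
$$\sum_{j(m)<j\le j(T)}n_j\,\mathbb E\mathcal E_j\le\Lambda\log\frac Tm+C.\tag{18}$$

### C.2 Proof of Theorem 5.3(a)

Suppose round $t$ is the $i$-th round of block $j$. Let $z_t(a)$ be the number of pulls of arm $a$ so far in this block, minus $iq_{j,a}$. If the current key is $x$, arm $a$ has been pulled between $k_{j,a}x-1$ and $k_{j,a}x$ times in the block. Hence $n_jx-K\le i\le n_jx$, and $|z_t(a)|\le K$. At the end of a block, $z_t(a)=0$.

Summing (1) gives $X_t=U_t+\eta_t$, where
$$U_t=\sum_{u\le t}\frac{c_{A_u}(Y_u-\mu_{A_u})}{q_{j(u),A_u}},\qquad \eta_t=-\sum_a\frac{c_a(\widehat\mu_{j,a}-\mu_a)\,z_t(a)}{q_{j,a}} .$$
The process $U$ is a martingale. A complete block adds $n_j(S^2+\mathcal E_j)$ to its predictable variation. The first $i$ rounds of a block add at most $i(S^2+\mathcal E_j)+C\bar q^2$. Since $\mathcal E_j\ge0$, optional stopping and (18) give, for every $\tau\le T$,
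$$\mathbb E[U_\tau^2-S^2\tau]\le\Lambda\log T+C.\tag{19}$$

It remains to control $\eta$. In the first block it is bounded. In later blocks, with $s=t_{j-1}\ge t/5$,
$$|\eta_t|\le C\bar q^2\max_a|W_s^a|/s.\tag{20}$$
Let $W^*=1+\max_{a,\,t\le T}|W_t^a|/\sqrt t$. Applying (6) on dyadic ranges gives $\mathbb P(W^*>x)\le C(\log T)e^{-x^2/C}$, so $W^*=O_*(\sqrt{\log\log T})$. Hence
$$\max_{t\le T}\sqrt t\,|\eta_t|=O_*(\sqrt{\log\log T}).$$

Block $j$ adds $n_j\mathcal E_j$ to the predictable variation of the martingale $U-M$. By (18),
$$\mathbb E(U_t-M_t)^2\le C\log(2t).\tag{21}$$
Doob's inequality on dyadic ranges then gives $\mathbb E\sup_t(U_t-M_t)^2/t\le C$. Since $|M_t|\le C\sqrt t\,W^*$, we obtain
$$\Big\|\max_{t\le T}|U_t|/\sqrt t\Big\|_2\le C\sqrt{\log\log T}.$$
Therefore $\mathbb E\max_{t\le T}(2|U_t\eta_t|+\eta_t^2)\le C\log\log T$. Adding this to (19) proves (a). ∎

### C.3 Proof of Theorem 5.3(b)

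**Lemma C.2.** *At a block end $m$, the error $X_m^\circ=m(\widehat\Delta_m^\circ-\Delta)$ satisfies $X_m^\circ-M_m=O_*(1)$ and $\mathbb E(X_m^\circ)^2=S^2m+O(1)$.*

*Proof.* We have
$$X_m^\circ=S\sum_a\frac{m\pi_a}{N_m(a)}W_m^a,\qquad \frac{m\pi_a}{N_m(a)}=1-\frac{e_m(a)}{m\pi_a}+O_*(m^{-1}).$$
Using $\sum_ae_m(a)=0$, we get
$$X_m^\circ-M_m=-\frac Sm\sum_ae_m(a)V_m^a+O_*(m^{-1/2})=O_*(1).$$
Since $\mathbb EM_m^2=S^2m$, it suffices to show that $\mathbb E[M_mV_m^ae_m(a)]=O(m)$.

First consider three score sums at a block end $s$. Expanding their product one round at a time gives
$$\mathbb E[F_sG_sH_s]=\mathbb E\big[F_s\langle G,H\rangle_s+G_s\langle F,H\rangle_s+H_s\langle F,G\rangle_s\big]+O(s)=O(s).\tag{22}$$
The first equality uses that a bracket at time $u$ is known before $Y_u$ is drawn. The second uses (5), Lemma C.1, and the fact that score sums have mean zero.

Now fix $2\le j\le j(m)$, and put $s=t_{j-1}$ and $x=p_{j,a}-\pi_a$. Since $x$ is $\mathcal F_s$-measurable,
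$$\mathbb E[xM_mV_m^a]=\mathbb E[xM_sV_s^a]+\mathbb E\big[x\big(\langle M,V^a\rangle_m-\langle M,V^a\rangle_s\big)\big].$$
The first term is $O(1)$ by Lemma C.1 and (22). Because $(M,V^a)=0$, both brackets are $O_*(\sqrt m)$, so the second term is $O(\sqrt{m/s})$. By (17),
$$\big|\mathbb E[M_mV_m^ae_m(a)]\big|\le Cm+C\sum_{2\le j\le j(m)}n_j\sqrt{m/t_{j-1}}=O(m).\qquad∎$$

*Regret at the horizon.* The refitted error at time $T$ is $X_m^\circ+(U_T-U_m)+\eta_T$. The first two terms are orthogonal. By Lemma C.2, (18), and the predictable variation computed in Section C.2, their sum has second moment at most $S^2T+\Lambda\log(T/m)+C$. By (20), $\eta_T=O_*(T^{-1/2})$, so including it changes the second moment by $O(1)$. This proves the bound on $\mathfrak R_T$.

*Stopped regret.* From time $m$ onward, the refit adds $\omega=X_m^\circ-U_m$ to the error. Lemma C.2 and (21) give $\|\omega\|_2\le C\sqrt{\log m}$. Both $\omega$ and $\{\tau\ge m\}$ are $\mathcal F_m$-measurable. By optional stopping, the refit changes $\mathbb EZ_\tau$ by
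$$\mathbb E\big[\mathbb 1_{\tau\ge m}\big(2\omega U_m+2\omega\eta_\tau+\omega^2\big)\big]\le C\sqrt{m\log m}+C\log\log T .$$
Combining this with part (a) proves the bound on $\mathfrak S_T$. ∎
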